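\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\Nul}{\mathcal N}

\title{\bfseries Reaching Zero Variance in Self-Normalized\\ Importance Sampling with One Proposal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asymptotic variance of self-normalized importance sampling (SNIS) has a positive lower bound that no choice of proposal can remove. The known zero-variance variants of SNIS use two or more proposals. We show that one proposal is enough if it is coupled with itself. For every target density and every positive integrable test function, there is a proposal for which a single coupled pair of draws returns the expectation exactly. We then ask when one proposal can do this for several test functions at once. The answer is a sign condition on their Box--Cox transforms with exponents in $[0,1]$. For functions with bounded logarithms we obtain a necessary and sufficient criterion, which also determines which moments of the importance weights can be finite. Every finite family of integrable functions can be handled after a linear change of basis. In regression with linearly independent covariate vectors, one proposal is exact for all leave-one-out predictive densities. We also show that reversible couplings leave a positive lower bound except in a symmetric case, and that a small variance can require weights of infinite variance.
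\end{abstract}

\section{Introduction}\label{sec:intro}

Importance sampling (IS) estimates an expectation $I=\E_\pi[\varphi]$ from weighted draws of a proposal density. If $\varphi$ is positive and the target $\pi$ can be evaluated, some proposal gives zero variance. That proposal depends on $I$, but it tells an adaptive method what to aim for. In Bayesian computation $\pi$ is usually known only up to a constant, and the weights are normalized by their sum. The resulting self-normalized IS (SNIS) estimator has asymptotic variance at least $(\E_\pi|\varphi-I|)^2$ for every proposal \citep{hesterberg1988}.

This bound is commonly attributed to the use of one proposal for two integrals, the numerator and the denominator of a ratio. The framework of \citet{branchini2024} makes it possible to test that explanation. They sample the numerator and denominator points from a joint distribution, and SNIS is the case in which both the marginals and the points coincide. The last row of their Table~1 records the intermediate case of equal marginals with an arbitrary coupling, without analysing it. Their conclusion also raises the problem of sharing a design among many expectations. Together these suggest a question: \emph{which expectations can be computed with zero variance from a single proposal, if only the coupling may depend on the expectation?}

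\textbf{Connections with existing work.}
Separate proposals for the numerator and denominator were used by \citet{goyal1987} and \citet{lamberti2018}. \citet{rainforth2020} reach zero variance with two proposals for a positive test function and three for a signed one. \citet{owen2025} approaches zero variance with two proposals and an estimating equation. In these methods the ideal proposals change with the test function, and the ratios of their normalizing constants must be known. An exact transport between two distributions also gives zero variance \citep{jarzynski2002,meng2002}; there, the Jacobian in the weight supplies the density of a second proposal. The estimator studied here evaluates one proposal density, up to a constant, and no Jacobian. To our knowledge, the previous optimality results for a ratio estimator with one proposal use the same points in both sums \citep{hesterberg1988,chen1997}.

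The closest mathematical result is the theorem of \citet{kwapien1984}, whose proof was completed by \citet{ber2021}: every bounded function of mean zero on $[0,1]$ equals $g\circ T-g$ for a bounded $g$ and a measure-preserving $T$. Our problem leads to equations of this type, with two differences. The invariant measure depends on the unknown $g$, and a single $g$ must solve several equations. Our construction starts by adapting the local--global principle for positive solutions of linear systems over polynomial rings, due to \citet{einsiedler2003}; see also \citet{dong2023}. This produces a randomized weight. The classical removal of randomization \citep{dww1951} preserves finitely many integrals, whereas we must satisfy a continuum of constraints. We use instead an iteration in the style of convex integration \citep{delellis2009}, together with a theorem of \citet{schwartz1947} on mean-periodic functions.

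\textbf{Contributions.}
\begin{itemize}
\item We prove that one proposal attains zero variance for any positive integrable test function, in any dimension, without smoothness or further moment assumptions.
\item We give a sign condition under which one proposal does so for several test functions. For functions with bounded logarithms we characterize exactly when this is possible, and with which moments of the weights.
\item We prove a lower bound for all reversible couplings, and identify the only case in which they can reach or approach zero variance.
\item We apply the criterion to leave-one-out cross-validation, where it holds, and to power-scaling, where it fails. We also exhibit a problem in which every nearly optimal proposal has weights of infinite variance.
\end{itemize}

\paragraph{Paper structure.}
Section~\ref{sec:background} recalls the estimator. Section~\ref{sec:main} states the results, Section~\ref{sec:applications} applies them, and Section~\ref{sec:discussion} discusses their limits. The longer proofs are in the Appendix.

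\textbf{Notation and standing assumptions.}
The target $\pi$ is a Lebesgue density on a Borel set $\X\subseteq\R^d$, $d\geq1$. We use the same letter for a density and its measure, and identify functions that agree $\pi$-almost everywhere. A proposal is a density $q$ with $\pi\ll q$, and $w=\pi/q$ is its weight. Unless stated otherwise, the test functions $\varphi_1,\dots,\varphi_m$ are strictly positive and belong to $L^1(\pi)$. We write
\[
I_i=\E_\pi[\varphi_i],\qquad f_i=\varphi_i/I_i,\qquad L_i=\log f_i,
\]
and omit the index when $m=1$. A function \emph{takes both signs} if it is positive with positive $\pi$-probability and negative with positive $\pi$-probability.

\subsection{Coupled SNIS with equal marginals}\label{sec:background}

A \emph{self-coupling} of $q$ is a distribution of $(X_0,X_1,\dots,X_m)$ under which every $X_i$ has density $q$. Given $N$ independent copies, the estimator of \citet{branchini2024} with equal marginals is
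\begin{equation}\label{eq:estimator}
\widehat I_i^{\,N}=\frac{\sum_{n=1}^N\varphi_i(X_i^{(n)})\,w(X_i^{(n)})}{\sum_{n=1}^N w(X_0^{(n)})}.
\end{equation}
The normalizing constants of both $\pi$ and $q$ cancel. The error is governed by the residual
\[
r_i=\varphi_i(X_i)w(X_i)-I_i\,w(X_0),
\]
which has mean zero. We put $\V_i=\E[r_i^2]\in[0,\infty]$. When finite, this is the asymptotic variance of \eqref{eq:estimator}. Ordinary SNIS is the choice $X_i=X_0$.

\subsubsection*{A motivating example}

\begin{example}[A cycle of three intervals]\label{ex:three}
Let $\pi$ be uniform on $[0,7)$, with $\varphi=2$ on $[0,3)$ and $\varphi=1/4$ on $[3,7)$. Then $I=1$, and SNIS has asymptotic variance at least $36/49$. Let $q$ spread mass $1/3$ uniformly over each of $[0,1)$, $[1,3)$ and $[3,7)$. The weights on these intervals are $3/7$, $6/7$ and $12/7$. The map
\[
T(x)=2x+1\quad(x<3),\qquad T(x)=(x-3)/4\quad(x\geq3)
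\]
permutes the intervals cyclically and preserves $q$. Moreover $\varphi(x)w(x)=w(T(x))$. With $X_0=T(X_1)$, the estimator equals $I$ already for $N=1$.
\end{example}

Both the numerator and the denominator are random in this example, and their fluctuations cancel. The example relies on the identity $2\cdot2\cdot\frac14=1$, but we will see that no such coincidence is needed.

\section{Zero variance from one proposal}\label{sec:main}

\subsection{From exact couplings to equally distributed weights}

\begin{definition}[Exact proposal]
A proposal is \emph{exact} for $\varphi_1,\dots,\varphi_m$ if it has a self-coupling with $\V_1=\dots=\V_m=0$.
\end{definition}

All exact proposals constructed below are equivalent to $\pi$. Their weights are therefore positive, and $\widehat I_i^{\,N}=I_i$ almost surely for every $i$ and every $N\geq1$.

The coupling can be eliminated from the definition. A proposal $q$ is exact if and only if
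\begin{equation}\label{eq:equal}
w,\ f_1w,\ \dots,\ f_mw\quad\text{have the same distribution under }q.
\end{equation}
Necessity is immediate. Conversely, draw $X_0\sim q$, and then draw each $X_i$ from the conditional distribution of $q$ given that $f_iw$ takes the value $w(X_0)$. By \eqref{eq:equal}, $X_i$ has density $q$, and $r_i=0$.

Taking powers in \eqref{eq:equal} reveals an obstruction. Define the Box--Cox transforms
\[
D_\alpha=\Bigl(\frac{f_1^\alpha-1}{\alpha},\dots,\frac{f_m^\alpha-1}{\alpha}\Bigr)\quad(\alpha\neq0),\qquad D_0=(L_1,\dots,L_m).
\]
If $q$ is exact, $\alpha>0$ and $\E_q[w^\alpha]<\infty$, then $\E_q[(f_iw)^\alpha]=\E_q[w^\alpha]$ for all $i$. That is,
\begin{equation}\label{eq:moment}
\int D_\alpha\,w^{\alpha-1}\,d\pi=0.
\end{equation}
The moment $\E_q[w^\alpha]$ is always finite for $0<\alpha\leq1$. For such $\alpha$, every linear combination $c\cdot D_\alpha$ must therefore take both signs or vanish. This motivates the \emph{sign condition}
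\begin{equation}\tag{$\mathrm S_\alpha$}
c\cdot D_\alpha\ \text{takes both signs for every }c\in\R^m\setminus\{0\}.
\end{equation}

\subsection{Existence of exact proposals}

Although \eqref{eq:equal} asks for equality of entire distributions, the sign condition suffices.

\begin{theorem}[Existence]\label{thm:general}
If $(\mathrm S_\alpha)$ holds for every $\alpha\in[0,1]$, then there is an exact proposal for $\varphi_1,\dots,\varphi_m$.
\end{theorem}

The proof is in Appendix~\ref{app:unbounded}, together with that of the following consequence.

\begin{corollary}[One proposal is enough]\label{cor:one}
\leavevmode
\begin{enumerate}
\item[(a)] Every strictly positive $\varphi\in L^1(\pi)$ has an exact proposal.
\item[(b)] Let $g_1,\dots,g_m\in L^1(\pi)$ be nonnegative, with $1,g_1,\dots,g_m$ linearly independent. For every sufficiently large constant $C$, there is an exact proposal for $g_1+C,\dots,g_m+C$.
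\end{enumerate}
\end{corollary}

Part (b) covers any finite list of integrable functions, including signed functions and indicators. Split each into positive and negative parts, as in \citet{owen2000}, and choose the $g_i$ among these parts so that $1,g_1,\dots,g_m$ is a basis for the span of the parts and the constants. Every required expectation is then a known affine combination of quantities estimated exactly. Some change of basis is unavoidable, because \eqref{eq:equal} fails whenever $\pi\{f_i\leq0\}>0$.

\subsection{A necessary and sufficient condition}

For bounded $L_1,\dots,L_m$ we can give a complete answer. The components of $D_\alpha$ may be linearly dependent, so we define
\[
\D_\alpha=\bigl\{\text{limits in $L^\infty(\pi)$ of sequences }c_n\cdot D_{\alpha_n},\ \text{where }c_n\in\R^m,\ \alpha_n\to\alpha\bigr\}.
\]

\begin{theorem}[Characterization]\label{thm:bounded}
Suppose that $L_1,\dots,L_m$ are bounded, and let $1\leq s<\infty$. There is an exact proposal with $\E_q[w^s]<\infty$ if and only if
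\begin{enumerate}
\item[(i)] for every $\alpha\in[0,s]$, every nonzero function in $\D_\alpha$ takes both signs, and
\item[(ii)] every function in $\D_1$ has mean zero under $\pi$.
\end{enumerate}
The case $s=1$ characterizes the existence of an exact proposal.
\end{theorem}

Necessity is proved in Appendix~\ref{app:kernels} and sufficiency in Appendix~\ref{app:construction}.

If the components of $D_\alpha$ are linearly independent, the coefficients $c_n$ in the definition of $\D_\alpha$ stay bounded. Then $\D_\alpha$ is the span of these components, and (i) at $\alpha$ is just $(\mathrm S_\alpha)$. In particular, (ii) is automatic when $1,\varphi_1,\dots,\varphi_m$ are linearly independent. In that case a failure of (i) prevents zero variance from being attained, but it can still be approached.

\begin{proposition}[Approaching zero variance]\label{prop:approach}
Suppose that $L_1,\dots,L_m$ are bounded and that $1,\varphi_1,\dots,\varphi_m$ are linearly independent. For every $\delta>0$, some proposal has a self-coupling with $|r_i|\leq\delta$ almost surely for all $i$.
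\end{proposition}

See Appendix~\ref{app:approach} for the proof.

\subsection{A lower bound for reversible couplings}

Take $m=1$. A self-coupling is then one step of a Markov kernel that preserves $q$, and $(X_0,X_1)$ is exchangeable exactly when the kernel is reversible. Common random numbers, antithetic pairs, independent draws and Metropolis--Hastings steps are all reversible. The cycle in Example~\ref{ex:three} is not, and this is essential.

\begin{theorem}[Reversible couplings]\label{thm:reversible}
Let $\Gamma(t)=\E_\pi[(tf-1)_+-(t-f)_+]$. For every proposal and every exchangeable self-coupling,
\begin{equation}\label{eq:reversible}
\V\ \geq\ 4I^2\,\sup_{t>0}\frac{\Gamma(t)^2}{(1+t)^2}.
\end{equation}
The right side is zero if and only if the distribution of $f$ under $\pi$ equals that of $1/f$ under $f\pi$. In that case, $q=(\pi+f\pi)/2$ has an exchangeable self-coupling with $\V=0$.
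\end{theorem}

The proof is in Appendix~\ref{app:reversible}. The symmetry forces the essential range of $\log f$ to be symmetric about zero. It fails, for instance, for any likelihood that is bounded above but not bounded away from zero. Table~\ref{tab:summary} summarizes the situation.

\begin{table}[htb]
\centering\small
\caption{Infimum of the asymptotic variance for one positive test function.}\label{tab:summary}
\begin{tabular}{llll}
\toprule
Proposals & Coupling & Infimum & Source\\
\midrule
Two & Independent & $0$, attained & \citet{rainforth2020}\\
One & Identical points & $(\E_\pi|\varphi-I|)^2$ & \citet{hesterberg1988}\\
One & Reversible & Positive unless symmetric & Theorem~\ref{thm:reversible}\\
One & Arbitrary & $0$, attained & Corollary~\ref{cor:one}\\
\bottomrule
\end{tabular}
\end{table}

\section{Applications}\label{sec:applications}

\paragraph{Bayesian leave-one-out cross-validation.}
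Consider a posterior $\pi(\theta)\propto p_0(\theta)\prod_{i=1}^m\ell_i(z_i^{\mathsf T}\theta)$ on $\R^d$. Assume that the prior density $p_0$ is positive and that each likelihood $\ell_i$ is positive, bounded, continuous and nonconstant. This includes logistic regression, Poisson regression and Gaussian regression with known variance. For $\varphi_i(\theta)=1/\ell_i(z_i^{\mathsf T}\theta)$, the number $1/I_i$ is the leave-one-out predictive density of observation $i$. \citet{silva2024} designed a mixture proposal that estimates all these numbers with finite asymptotic variance.

\begin{corollary}\label{cor:loo}
If $z_1,\dots,z_m$ are linearly independent, one proposal is exact for all $m$ leave-one-out predictive densities.
\end{corollary}

\begin{proof}
Each $f_i-1$ is a nonconstant continuous function of $z_i^{\mathsf T}\theta$ with mean zero. By linear independence, each of the $2^m$ sign patterns of $(f_i-1)_{i\leq m}$ occurs on a nonempty open set. The $i$th component of $D_\alpha$ has the sign of $f_i-1$, so $(\mathrm S_\alpha)$ holds for every $\alpha$. Now apply Theorem~\ref{thm:general}.
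\end{proof}

\paragraph{Prior sensitivity by power-scaling.}
Power-scaling raises the prior or the likelihood to several powers \citep{kallioinen2024}. The normalizing constants involved are expectations of $\varphi_1=\varphi^a$ and $\varphi_2=\varphi^b$, with $a<b$ both nonzero. Suppose that $\log\varphi$ is bounded and nonconstant. Since power means increase strictly,
\[
\frac{L_1}{a}-\frac{L_2}{b}=\frac1b\log\E_\pi[\varphi^b]-\frac1a\log\E_\pi[\varphi^a]
\]
is a positive constant, and it belongs to $\D_0$. Each power has an exact proposal, but by Theorem~\ref{thm:bounded} no proposal is exact for both.

\paragraph{When the weights must have infinite variance.}
\citet{branchini2024} observe that a coupling can give a finite asymptotic variance although the weights have infinite variance. With two test functions, such weights can be necessary. Let $(\varphi_1,\varphi_2)$ take the values
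\[
(3/2,\,1/4),\qquad(1/4,\,3/2),\qquad(5/4,\,5/4),
\]
each with $\pi$-probability $1/3$, so that $I_1=I_2=1$. For $\alpha\in[0,1]$, the power mean of order $\alpha$ of $3/2$ and $1/4$ is at most $7/8$. Hence the three values of $D_\alpha$ have the form $(a,-b)$, $(-b,a)$ and $(t,t)$, with $0<a<b$ and $t>0$. These vectors span $\R^2$, and a combination of them with positive coefficients vanishes. Thus $(\mathrm S_\alpha)$ holds, and an exact proposal exists.

On the other hand, $\varphi_1^2+\varphi_2^2\geq37/16$ everywhere. If $\E_q[w^2]<\infty$, some $i$ therefore has $\|\varphi_iw\|_{L^2(q)}\geq\sqrt{37/32}\,\|w\|_{L^2(q)}$. Since $\|w\|_{L^2(q)}\geq1$, the triangle inequality gives, for every self-coupling,
\[
\max(\V_1,\V_2)\ \geq\ \bigl(\sqrt{37/32}-1\bigr)^2\ >\ 1/200.
\]
A method that selects the common proposal by minimizing $\chi^2(\pi\|q)$ discards every proposal with $\max(\V_1,\V_2)\leq1/200$.

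\section{Discussion \& conclusions}\label{sec:discussion}

The variance bound for SNIS disappears once the numerator and denominator points are allowed to differ, even if they have the same distribution. One proposal can serve any finite collection of expectations, after a change of basis if necessary. Generally the coupling must be nonreversible, so a family of learned couplings with equal marginals should not be restricted to exchangeable ones.

These are existence results. Like the classical zero-variance proposal, ours depend on the unknown expectations. They are also obtained by a limiting procedure and are only shown to be measurable. We do not give an algorithm for learning them, and we do not know how fast smooth parametric families can approach them. Finally, when the $L_i$ are unbounded, the necessary condition from \eqref{eq:moment} and the sufficient condition of Theorem~\ref{thm:general} differ at $\alpha=0$ and at exponents where the components of $D_\alpha$ are linearly dependent. We leave those cases open.

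\section*{Appendix}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{appendix.\arabic{section}}

\section{The balance equations and necessity}\label{app:kernels}

In this section and the next, $L_1,\dots,L_m$ are bounded and not all zero. (If they all vanish, $q=\pi$ is exact and the statements are trivial.) Statements about $x$ hold outside a $\pi$-null set. We write $C_c$ for the continuous functions on $\R$ with compact support.

\paragraph{Kernels.}
A \emph{kernel} is a measurable family $\mu=(\mu_x)_{x\in\X}$ of complex measures on $\R$, with uniformly bounded total variation and supports in a common compact interval. Its transform $\widehat\mu(x,z)=\int e^{zu}\mu_x(du)$ is an entire function of $z$ with values in $L^\infty(\pi)$. Kernels are convolved for each fixed $x$. A compactly supported measure, or a density in $C_c$, is regarded as a kernel that does not depend on $x$. The pairing
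\[
\langle\mu,\nu\rangle=\int\mu_x*\nu_x\,\pi(dx)
\]
is a compactly supported measure with transform $\int\widehat\mu(x,z)\widehat\nu(x,z)\,\pi(dx)$.

Let $a_i$ be the kernel $\delta_{L_i(x)}-\delta_0$, so that $\widehat a_i(\cdot,z)=f_i^z-1$. We call $\mu$ \emph{balanced} if $\langle a_i,\mu\rangle=0$ for all $i$, that is, if
\begin{equation}\label{eq:balance}
\iint\{F(u+L_i(x))-F(u)\}\,\mu_x(du)\,\pi(dx)=0\qquad(F\in C_c,\ 1\leq i\leq m).
\end{equation}
This is a linear version of \eqref{eq:equal}, in which $u$ plays the role of $\log w$.

\paragraph{Removing degeneracies.}
Let $p\geq1$ be the largest dimension, over $z\in\mathbb C$, of the span of the functions $\widehat a_i(\cdot,z)$.

\begin{lemma}\label{lem:basis}
Let $K\subset\mathbb C$ be compact. There are kernels $b_1,\dots,b_p$, real if $K\subset\R$, whose transforms $\widehat b_j(\cdot,z)$ are linearly independent for every $z\in K$, and have the same span as the $\widehat a_i(\cdot,z)$ for all $z$ outside a locally finite set.
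\end{lemma}

\begin{proof}
Start by taking for the $b_j$ a choice of $p$ of the $a_i$ whose transforms are independent at some $z_*$. Choose bounded functions $g_1,\dots,g_p$ such that the entire function
\[
\Theta(z)=\det\Bigl(\int\widehat b_j(x,z)\,g_l(x)\,\pi(dx)\Bigr)_{j,l}
\]
is nonzero at $z_*$. Away from the zeros of $\Theta$, the $\widehat b_j(\cdot,z)$ are independent, and the two spans agree by maximality of $p$.

Suppose that the transforms are dependent at some $z_0\in K$. Then a combination $\mu=\sum_jc_jb_j$, with some $c_l=1$, satisfies $\widehat\mu(\cdot,z_0)=0$. We may take $c$ real if $K\subset\R$. Replace $b_l$ by the kernel with density
\[
u\longmapsto\int_{(u,\infty)}e^{z_0(v-u)}\,\mu_x(dv).
\]
This density has compact support because $\widehat\mu(x,z_0)=0$, and its transform is $\widehat\mu(x,z)/(z-z_0)$ by Fubini's theorem. The replacement changes the span only at $z_0$, and divides $\Theta$ by $z-z_0$. Since $\Theta$ stays entire and has finitely many zeros in $K$, counted with multiplicity, the procedure stops.
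\end{proof}

The lemma has two consequences. First, $\mu$ is balanced if and only if $\langle b_j,\mu\rangle=0$ for all $j$, because it is enough to check the transforms outside a locally finite set.

Second, let $K\subset\R$ and write $B_\alpha=(\widehat b_j(\cdot,\alpha))_{j\leq p}$. Then
\begin{equation}\label{eq:span}
\D_\alpha=\{c\cdot B_\alpha:c\in\R^p\}\qquad(\alpha\in K).
\end{equation}
Indeed, $\alpha\mapsto D_\alpha$ is continuous in $L^\infty(\pi)$, so in the definition of $\D_\alpha$ we may assume that the $\alpha_n$ avoid zero and the exceptional set. The components of $D_{\alpha_n}$ and $B_{\alpha_n}$ then have the same span. Since $B_{\alpha_n}\to B_\alpha$ and the components of $B_\alpha$ are independent, the possible limits are exactly the functions $c\cdot B_\alpha$.

\paragraph{Proof of necessity in Theorem~\ref{thm:bounded}.}
Let $q$ be exact with $\E_q[w^s]<\infty$, and take $K=[0,s]$. By \eqref{eq:moment} and Lemma~\ref{lem:basis},
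\[
\int B_\alpha\,w^{\alpha-1}\,d\pi=0
\]
for all but finitely many $\alpha\in K$. The integral is continuous in $\alpha$, because $0<w^{\alpha-1}\leq w^{-1}+w^{s-1}\in L^1(\pi)$. It therefore vanishes on all of $K$. By \eqref{eq:span} this gives (i), and the case $\alpha=1$ gives (ii).\qed

\paragraph{Producing balanced kernels.}
Take $b_1,\dots,b_p$ from Lemma~\ref{lem:basis}, and any kernels $b'_1,\dots,b'_p$. The matrix $G=(\langle b_j,b'_l\rangle)_{j,l}$ has entries in the commutative ring of compactly supported measures under convolution. Let $\Delta=\det G$ in this ring, and set
\begin{equation}\label{eq:projection}
\Pi\mu=\Delta*\mu-\sum_{l,j}b'_l*(\operatorname{adj}G)_{lj}*\langle b_j,\mu\rangle.
\end{equation}
Since $G\operatorname{adj}G$ is $\Delta$ times the identity matrix, $\langle b_i,\Pi\mu\rangle=0$ for every $i$. Thus $\Pi\mu$ is balanced for every kernel $\mu$.

\section{Constructing an exact proposal}\label{app:construction}

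\begin{proposition}\label{prop:core}
Let $K=[\alpha_-,\alpha_+]$, where $\alpha_-\leq1\leq\alpha_+$. Suppose that every nonzero function in $\D_\alpha$ takes both signs for all $\alpha\in K$, and that every function in $\D_1$ has mean zero. Then there are $\eta\in(0,1)$ and a measurable $U:\X\to\R$ such that the measure $\lambda=e^{-U}\pi$ satisfies
\begin{align}
\int e^{\alpha U}\,d\lambda&<\infty&&(\alpha_--\eta\leq\alpha\leq\alpha_++\eta),\label{eq:core-moment}\\
\int F(U+L_i)\,d\lambda&=\int F(U)\,d\lambda&&(F\in C_c,\ 1\leq i\leq m).\label{eq:core-balance}
\end{align}
\end{proposition}

This proves sufficiency in Theorem~\ref{thm:bounded}. For $K=[0,s]$ the measure $\lambda$ is finite, and $q=\lambda/\lambda(\X)$ has weight $w=\lambda(\X)e^U$. Then \eqref{eq:core-balance} is \eqref{eq:equal}, and \eqref{eq:core-moment} gives $\E_q[w^s]<\infty$.

We prove the proposition in two stages. First we allow the log-weight to be random given $x$. Then we remove the randomness.

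\subsection{A solution with a randomized weight}

\paragraph{Solving the equations at each exponent.}
Apply Lemma~\ref{lem:basis} to $K$. By \eqref{eq:span}, $c\cdot B_\alpha$ takes both signs for all $c\neq0$ and $\alpha\in K$. Hence $c\mapsto\int e^{c\cdot B_\alpha}d\pi$ is coercive and has positive definite Hessian. Its unique minimizer $c(\alpha)$ is continuous in $\alpha$ by the implicit function theorem. The functions $h_\alpha=e^{c(\alpha)\cdot B_\alpha}$ are uniformly bounded away from zero, depend continuously on $\alpha$ in $L^\infty(\pi)$, and satisfy
\begin{equation}\label{eq:tilt}
\int B_\alpha h_\alpha\,d\pi=0\qquad(\alpha\in K).
\end{equation}
Since $B_1$ has mean zero, $c(1)=0$ and $h_1=1$.

\paragraph{Joining the solutions.}
By Bernstein approximation in the variable $e^\alpha$, there are finite sums $\sum_{j\geq0}g_{n,j}(x)e^{j\alpha}$, with bounded real coefficients, that converge to $h_\alpha(x)$ uniformly on $\X\times K$. Adjusting $g_{n,0}$, we may assume that they equal $1$ at $\alpha=1$. They are the transforms of the kernels $\mu^n_x=\sum_jg_{n,j}(x)\delta_j$.

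Use \eqref{eq:projection} with $b'_l=b_l$. Then $\widehat\Delta(\alpha)$ is the Gram determinant of $B_\alpha$, which is positive on $K$. By \eqref{eq:tilt}, the transform of $\Pi\mu^n$ converges to $\widehat\Delta(\alpha)h_\alpha(x)$ uniformly on $\X\times K$, and it equals $\widehat\Delta(1)$ at $\alpha=1$. Take $\mu=\Pi\mu^n$ for a large $n$. This is a real balanced kernel, and $\widehat\mu(x,1)$ is a positive constant. By continuity in $\alpha$, there is $\eta\in(0,1)$ such that
\begin{equation}\label{eq:positive-transform}
\inf_{x\in\X,\ \alpha\in K'}\widehat\mu(x,\alpha)>0,\qquad K'=[\alpha_--2\eta,\ \alpha_++2\eta].
\end{equation}

\paragraph{From a positive transform to a positive density.}
We now convolve with a function whose logarithmic slope varies slowly. It plays the part of the multiplier in P\'olya's theorem on positive polynomials. For $\epsilon>0$, let $\beta(u)$ be the point of $K'$ nearest to $\epsilon u$, and put
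\[
\kappa(u)=\exp\Bigl(-\int_0^u\beta(v)\,dv\Bigr),\qquad \omega(u)=e^{(\alpha_--\eta)u}+e^{(\alpha_++\eta)u}.
\]
Then $e^u\leq\omega(u)$, and $\omega\kappa$ is integrable because it decays like $e^{-\eta|u|}$. Since $\beta$ is $\epsilon$-Lipschitz, $\kappa(u-v)/\kappa(u)=\exp\{\beta(u)v+O(\epsilon v^2)\}$. Therefore, uniformly in $x$ and $u$,
\[
k_0(x,u):=\int\kappa(u-v)\,\mu_x(dv)=\kappa(u)\bigl\{\widehat\mu(x,\beta(u))+O(\epsilon)\bigr\}.
\]
By \eqref{eq:positive-transform}, we can fix $\epsilon$ so that $k_0/\kappa$ lies between two positive constants.

The integral $\int e^uk_0(x,u)\,du=\widehat\mu(x,1)\int e^u\kappa(u)\,du$ does not depend on $x$, and we rescale $k_0$ to make it $1$. The functions $k_0(x,\cdot)$ are equicontinuous on compact sets. The measures $k_0(x,u)\,du$ satisfy \eqref{eq:balance}, because $\kappa*\langle a_i,\mu\rangle=0$.

\subsection{Removing the randomness}

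Let $\Nul$ be the linear space of balanced kernels $\xi(x,u)\,du$ such that the functions $\xi(x,\cdot)$ are uniformly bounded and equicontinuous, and $\widehat\xi(\cdot,1)=0$. We use the norm $\|\xi\|=\sup_{x,u}|\xi(x,u)|/\kappa(u)$, also for functions of $u$ alone.

Call $k$ \emph{admissible} if $k=k_0+\xi$ for a real $\xi\in\Nul$, and $\inf k/\kappa>0$. An admissible $k$ satisfies \eqref{eq:balance} and $\|k\|<\infty$, and
\[
\rho_k(x,du)=e^uk(x,u)\,du
\]
is a probability measure for each $x$. We will drive these measures to point masses. The next lemma allows this: a perturbation that oscillates rapidly in $x$ is uniformly close to an exactly balanced one.

We use the following theorem of \citet{schwartz1947}. \emph{Every nonzero translation-invariant linear subspace of $C(\R;\mathbb C)$ that is closed under locally uniform convergence contains a function $t\mapsto e^{zt}$, for some $z\in\mathbb C$.}

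\begin{lemma}\label{lem:oscillation}
Let $\sigma_n:\X\to[-1,1]$ converge to zero in the weak$^*$ topology of $L^\infty(\pi)$. Let $\chi\in C_c$ be real, with $\widehat\chi(1)=0$. Then there are real $\xi_n\in\Nul$ with $\|\xi_n-\sigma_n\chi\|\to0$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the set of complex $\psi\in C_c$ for which the distance from $\sigma_n(x)\psi(u)$ to $\Nul$ tends to zero. It is a closed subspace of $(C_c,\|\cdot\|)$. Since $\Nul$ is stable under taking real parts, it suffices to show that $\chi\in\mathcal C$.

We first claim that $\Delta*\psi\in\mathcal C$ for every determinant $\Delta$ as in \eqref{eq:projection} and every $\psi\in C_c$ with $\widehat\psi(1)=0$. The kernel $\Pi(\sigma_n\psi)=\psi*\Pi(\sigma_n\delta_0)$ belongs to $\Nul$. It differs from $\sigma_n\,(\Delta*\psi)$ by a finite sum of fixed kernels convolved with the functions
\[
\langle b_j,\sigma_n\psi\rangle(u)=\int\sigma_n(x)\,(b_{j,x}*\psi)(u)\,\pi(dx).
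\]
These functions tend to zero pointwise, are equicontinuous, and have a common compact support. Hence they tend to zero uniformly. As $\kappa$ is bounded below on compact sets, the claim follows.

Now let $\Lambda$ be a continuous linear functional on $(C_c,\|\cdot\|)$ that vanishes on $\mathcal C$. It is given by a Radon measure, so $H(t)=\Lambda(\chi(\cdot-t))$ is continuous. The claim applies to every translate of $\chi$, and Fubini's theorem gives
\begin{equation}\label{eq:mean-periodic}
\int H(t+v)\,\Delta(dv)=0\qquad\text{for all $t\in\R$ and all $\Delta$ as in \eqref{eq:projection}}.
\end{equation}
The continuous solutions of \eqref{eq:mean-periodic} form a closed translation-invariant subspace. If $H\neq0$, Schwartz's theorem yields $z_0\in\mathbb C$ with $\widehat\Delta(z_0)=0$ for every such $\Delta$. However, apply Lemma~\ref{lem:basis} to the compact set $\{z_0\}$ and take $b'_{l,x}=\overline{\widehat b_l(x,z_0)}\,\delta_0$. Then $\widehat\Delta(z_0)$ is the Gram determinant of linearly independent functions, so it is positive. This contradiction shows that $H=0$, and in particular $\Lambda\chi=0$. By the Hahn--Banach theorem, $\chi\in\mathcal C$.
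\end{proof}

\begin{lemma}\label{lem:step}
Let $k$ be admissible and $0<\delta<1/2$. Let $\Psi_1,\Psi_2$ be measurable functions of $(x,u)$, bounded in absolute value by a multiple of $\omega(u)$. There is an admissible $k'$ such that each $\rho_{k'}(x,\cdot)$ gives mass at least $1-2\delta$ to some interval of length $\delta$, and
\[
\Bigl|\iint\Psi_l\,(k'-k)\,du\,d\pi\Bigr|\leq\delta\qquad(l=1,2).
\]
\end{lemma}

\begin{proof}
Let $\gamma=\inf k/\kappa$. Since $\|k\|<\infty$, there is $\zeta\in C_c$ with $0\leq\zeta\leq1-\delta$ and $\int e^u\zeta(u)k(x,u)\,du\geq1-2\delta$ for all $x$. By the Arzel\`a--Ascoli theorem, the functions $\zeta k(x,\cdot)$ form a totally bounded set. We can therefore partition $\X$ into finitely many measurable sets $A$, and choose $g_A=\zeta k(x_A,\cdot)$ with $x_A\in A$, so that $\|\zeta k(x,\cdot)-g_A\|\leq\delta\gamma/2$ for $x\in A$. Then
\begin{equation}\label{eq:slack}
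k(x,\cdot)-g_A\geq\tfrac12\delta\gamma\,\kappa\quad(x\in A),\qquad \widehat g_A(1)\geq1-2\delta.
\end{equation}

A partition of unity expresses $g_A$ as a finite convex combination $\sum_jt_{A,j}\,g_{A,j}$. Here each $g_{A,j}\in C_c$ is nonnegative, is supported in an interval of length $\delta$, and satisfies $\widehat g_{A,j}(1)=\widehat g_A(1)$. Since $\pi$ has no atoms, there are partitions $(A_{j,n})_j$ of $A$ with $\mathbf 1_{A_{j,n}}\to t_{A,j}\mathbf 1_A$ weak$^*$ as $n\to\infty$. To obtain them, take successively finer finite partitions that generate the Borel sets, and split each cell in the proportions $t_{A,j}$. Put
\[
\widetilde k_n(x,u)=k(x,u)+\sum_{A,j}\bigl(\mathbf 1_{A_{j,n}}-t_{A,j}\mathbf 1_A\bigr)(x)\,\bigl(g_{A,j}-g_A\bigr)(u).
\]
On $A_{j,n}$ we have $\widetilde k_n=k-g_A+g_{A,j}$. By weak$^*$ convergence, $\iint\Psi_l(\widetilde k_n-k)\,du\,d\pi\to0$.

Applying Lemma~\ref{lem:oscillation} to each term of the sum gives real $\xi_n\in\Nul$ with $\|k+\xi_n-\widetilde k_n\|\to0$. Take $k'=k+\xi_n$ for a large $n$. By \eqref{eq:slack},
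\[
k'\geq g_{A,j}+\tfrac14\delta\gamma\,\kappa\qquad\text{on }A_{j,n}.
\]
This proves admissibility and the concentration statement. The bounds on the integrals follow because $\omega\kappa$ is integrable.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:core}.}
Starting from $k_0$, we define admissible functions $k_n$ recursively. Write $\rho_n=\rho_{k_n}$ and $\tau_n(x)=\int\tanh u\,\rho_n(x,du)$. Obtain $k_{n+1}$ from $k_n$ by Lemma~\ref{lem:step}, with
\[
\delta=\delta_n=4^{-n-1},\qquad\Psi_1=\omega(u),\qquad\Psi_2=e^u\{\tanh u-\tau_n(x)\}^2.
\]
For $n\geq1$, the variance of $\tanh u$ under $\rho_n(x,\cdot)$ is at most $\delta_{n-1}^2+8\delta_{n-1}\leq9\delta_{n-1}$. Jensen's inequality then gives
\[
\|\tau_{n+1}-\tau_n\|_{L^2(\pi)}^2\leq\iint\Psi_2\,k_{n+1}\,du\,d\pi\leq9\delta_{n-1}+\delta_n.
\]
Thus $\sum_n\|\tau_{n+1}-\tau_n\|_{L^2(\pi)}<\infty$, and $\tau_n$ converges almost everywhere. Since the variances tend to zero, $\rho_n(x,\cdot)$ converges weakly on $[-\infty,\infty]$ to a point mass at some $U(x)$, and $U$ is measurable.

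By the choice of $\Psi_1$, the integrals $\iint e^{-u}\omega(u)\,\rho_n(x,du)\,\pi(dx)$ are bounded in $n$. The function $e^{-u}\omega(u)$ tends to infinity as $u\to\pm\infty$. Fatou's lemma therefore shows that $U$ is finite almost everywhere and that $\int e^{-U}\omega(U)\,d\pi<\infty$. This gives \eqref{eq:core-moment}.

Finally, \eqref{eq:balance} for $k_n$ reads
\[
\iint e^{-u}\{F(u+L_i(x))-F(u)\}\,\rho_n(x,du)\,\pi(dx)=0.
\]
The integrand is bounded uniformly in $x$, and is continuous with compact support in $u$. Dominated convergence gives \eqref{eq:core-balance}.\qed

\subsection{Approaching zero variance}\label{app:approach}

We prove Proposition~\ref{prop:approach}. The functions $f_i-1$ are linearly independent, so they span $\D_1$. They have mean zero, so Proposition~\ref{prop:core} applies with $K=\{1\}$. The resulting measure $\lambda$ may be infinite. For $\epsilon>0$, put $w_\epsilon=\max(e^U,\epsilon)$ and $\lambda_\epsilon=\pi/w_\epsilon$. By \eqref{eq:core-moment} with $\alpha=1-\eta$,
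\[
Z_\epsilon:=\lambda_\epsilon(\X)\leq\epsilon^{\eta-1}\int e^{-\eta U}\,d\pi=O(\epsilon^{\eta-1}).
\]

Let $M\geq1$ bound all the $f_i$. On $\{e^U\leq\epsilon\}$, the functions $e^U$, $f_ie^U$, $w_\epsilon$ and $f_iw_\epsilon$ are at most $M\epsilon$. Outside this set, $w_\epsilon=e^U$ and $\lambda_\epsilon=\lambda$. By \eqref{eq:core-balance}, the distributions of $w_\epsilon$ and $f_iw_\epsilon$ under $q=\lambda_\epsilon/Z_\epsilon$ therefore agree on $(M\epsilon,\infty)$.

Draw $X_0\sim q$. If $w_\epsilon(X_0)>M\epsilon$, draw $X_i$ from $q$ conditioned on $f_iw_\epsilon=w_\epsilon(X_0)$. Otherwise draw it from $q$ conditioned on $f_iw_\epsilon\leq M\epsilon$. This is a self-coupling. The weight of $q$ is $Z_\epsilon w_\epsilon$, so $|r_i|\leq I_iM\epsilon Z_\epsilon=O(\epsilon^\eta)$.\qed

\section{Unbounded test functions}\label{app:unbounded}

\paragraph{Proof of Theorem~\ref{thm:general}.}
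We cut $\X$ into pieces to which Theorem~\ref{thm:bounded} applies. Write $f=(f_i)_{i\leq m}$ and $L=(L_i)_{i\leq m}$.

Fix $\alpha\in[0,1]$ and a unit vector $c$. By $(\mathrm S_\alpha)$, the support of the distribution of $f$ contains a point of $(0,\infty)^m$ at which $c\cdot D_\alpha$, viewed as a function of $f$, is positive. It stays positive on a small closed ball around this point, for all nearby $(\alpha,c)$. By compactness, there are finitely many sets $C_1,\dots,C_n$ of positive probability, on which $L$ is bounded, such that
\begin{equation}\label{eq:witness}
\text{for all $\alpha\in[0,1]$ and $c\neq0$, there is $l$ with $c\cdot D_\alpha>0$ on $C_l$.}
\end{equation}
Call a set \emph{rich} if it meets every $C_l$ in positive probability. Let $\nu(Y)=\int_YD_1\,d\pi\in\R^m$.

We claim that every rich set $R$ with $\nu(R)=0$ splits into rich sets $P$ and $R^+$ such that
\[
\nu(P)=\nu(R^+)=0,\qquad L\text{ is bounded on }P,\qquad\pi(R^+)\leq\pi(R)/2.
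\]
Choose disjoint rich subsets $R_1,R_2,R_3$ of $R\cap\bigcup_lC_l$, with $\pi(R_1)\leq\pi(R)/4$. By Lyapunov's theorem, the range of a finite atomless $\R^m$-valued measure is convex. By \eqref{eq:witness} at $\alpha=1$, the convex set $\{\nu(Y):Y\subseteq R_1\}$ lies in no half-space $\{y:c\cdot y\leq0\}$. It thus contains a ball around the origin.

Let $T=R\cap\{|L|>t\}$. Shrink $R_2$, keeping it rich, and take $t$ large. We can arrange that $T$ misses every $C_l$, that $\pi(R_2\cup T)\leq\pi(R)/4$, and that $-\nu(R_2\cup T)$ lies in this ball. Choose $Y\subseteq R_1$ with $\nu(Y)=-\nu(R_2\cup T)$. Then $R^+=Y\cup R_2\cup T$ and $P=R\setminus R^+\supseteq R_3$ prove the claim.

Iterating from $R=\X$ partitions $\X$, up to a null set, into rich sets $P_1,P_2,\dots$ with $\nu(P_j)=0$ and $L$ bounded on each $P_j$. Under $\pi(\cdot\mid P_j)$ every $f_i$ still has mean one, and $(\mathrm S_\alpha)$ holds on $[0,1]$ by \eqref{eq:witness}. In particular the components of $D_\alpha$ are independent there. Theorem~\ref{thm:bounded} with $s=1$ gives an exact proposal $q_j$ for $\pi(\cdot\mid P_j)$, equivalent to it. The weight of $q=\sum_j\pi(P_j)q_j$ agrees on $P_j$ with the weight $\pi(\cdot\mid P_j)/q_j$. Hence \eqref{eq:equal} holds for $q$.\qed

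\paragraph{Proof of Corollary~\ref{cor:one}.}
For (a), take $q=\pi$ if $\varphi$ is constant. Otherwise $f-1$ takes both signs, hence so does every $D_\alpha$, and Theorem~\ref{thm:general} applies.

For (b), let $\bar g=(g_i-\E_\pi g_i)_{i\leq m}$. For each unit vector $c$, the function $c\cdot\bar g$ is nonzero and has mean zero. The sets
\[
\bigl\{c:\ \pi\{|\bar g|\leq n,\ c\cdot\bar g>1/n\}>0\bigr\},\qquad n\geq1,
\]
are open, increase with $n$, and cover the unit sphere. So one of them contains the sphere; fix that $n$. For $\varphi_i=g_i+C$ we have $f_i=1+\bar g_i/I_i$, and $I_i\to\infty$ as $C\to\infty$. Therefore $I_i$ times the $i$th component of $D_\alpha$ tends to $\bar g_i$, uniformly on $\{|\bar g|\leq n\}$ and in $\alpha\in[0,1]$. Rescaling the components of $D_\alpha$ does not affect $(\mathrm S_\alpha)$. Thus $(\mathrm S_\alpha)$ holds on $[0,1]$ for all large $C$.\qed

\section{The lower bound for reversible couplings}\label{app:reversible}

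We prove Theorem~\ref{thm:reversible}. Let $r'=\varphi(X_0)w(X_0)-Iw(X_1)$. By exchangeability, $r'$ has the same distribution as $r$. For $t>0$, put
\[
y=\{tf(X_1)-1\}\,w(X_1),\qquad y'=\{t-f(X_0)\}\,w(X_0).
\]
Then $\Gamma(t)=\E[y_+-y'_+]$, and $y-y'=(tr+r')/I$ has mean zero. Since $-(y'-y)_+\leq y_+-y'_+\leq(y-y')_+$, we obtain
\[
|\Gamma(t)|\leq\frac12\,\E|y-y'|\leq\frac{1+t}{2I}\,\E|r|\leq\frac{1+t}{2I}\sqrt{\V}.
\]
This proves \eqref{eq:reversible}.

Next, $\Gamma(t)=\E_{f\pi}[(t-1/f)_+]-\E_\pi[(t-f)_+]$. The function $t\mapsto\E[(t-Y)_+]$ determines the distribution of a positive variable $Y$. So $\Gamma$ vanishes identically exactly when the stated symmetry holds.

In that case, $f$ and $1/f$ have the same distribution under $q=(\pi+f\pi)/2$. Draw $Y$ from this distribution. Given $Y$, draw $X_1$ and $X_0$ independently from $q$ conditioned on $f=Y$ and on $f=1/Y$, respectively. The pair is exchangeable, with both marginals equal to $q$. Since $w=2/(1+f)$,
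\[
f(X_1)w(X_1)=\frac{2Y}{1+Y}=w(X_0),
\]
and hence $r=0$.\qed

\end{document}
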